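# Random Walks Conditioned on Their Signature: Tree-like Equivalence at Logarithmic Depth for Trivial and Generic Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The full signature determines a path up to tree-like equivalence. For lattice paths of length $n$, a truncated signature of depth linear in $n$ does the same, and in the worst case depth $n^{0.68}$ does not. We show that probabilistic inversion can succeed at logarithmic depth.

Take the $n$-step simple random walk on $\mathbb Z^d$, $d\ge2$, and condition it on the unaugmented depth-$r$ signature of a reduced path $x$. Suppose that the prefixes of $x$ have linearly independent signatures at depth $\kappa\ge1$, and that $r\ge C(\kappa+\log_{2d-1}n)$. We prove that the posterior is then within total variation distance $(2d-1)^{-cr}$ of the uniform law on the $n$-step paths tree-like equivalent to $x$. The constants are absolute. The trivial path has $\kappa=1$, and paths from any source with uniformly unpredictable steps have $\kappa=O(\log n)$ with high probability. For the trivial signature, logarithmic depth is also necessary.

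At these depths, the posterior of the trivial signature converges to the Brownian snake, and we obtain exact asymptotics for the posterior-sampling reconstruction error. It also follows that simple random walk on the free nilpotent group of class $r$ has asymptotically the return probability of the free group, up to times exponential in $r$.

## 1 Introduction

The signature of a path is the sequence of its iterated integrals. Hambly and Lyons [2010] identified exactly what it forgets: two paths of bounded variation have the same signature if and only if they differ by pieces that retrace themselves. Applications keep only finitely many levels, and truncation creates further ambiguity. This happens even at large depths. Elkasapy and Thom [2015] constructed lattice paths of length at most $r^{1.45}$ that never retrace a step and whose first $r$ signature levels vanish.

Kang, Lee and Han [2026] proposed to handle the ambiguity by placing a prior on paths and taking the conditional law given the truncated signature as the inverse. They compute the reconstruction error for Gaussian priors conditioned on linear statistics. They leave open its exact behavior under signature conditioning, as well as the analysis of non-Gaussian priors.

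Their formulation suggests a probabilistic form of the uniqueness problem. *At what depth does the posterior stop seeing any ambiguity other than tree-like equivalence?* It is not enough to show that accidental coincidences of signatures are rare under the prior. The input to an inversion method can be very atypical, and conditioning magnifies rare events. For example, a random walk has trivial signature at large depth only with exponentially small probability. One must then compare all the exponentially unlikely ways in which this can happen.

We answer the question for the simple random walk prior and the signature without augmentation. Our contributions are the following.

- **The posterior.** Depth $C(\kappa+\log_{2d-1}n)$ gives the same posterior as the full signature, up to an exponentially small error, for every input whose prefix signatures are linearly independent at depth $\kappa$ (Theorem 6). The depth is logarithmic for the trivial input and for generic inputs, which need not come from the prior. For the trivial input this order is optimal (Proposition 10).
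- **A counting theorem.** We bound the number of reduced paths that share the truncated signature of such an input (Theorem 7). In particular, Kesten's return probabilities for the free group persist in its nilpotent quotients for exponentially long times, although these quotients have relations of polynomial length (Corollary 9).
- **Scaling limits and exact errors.** At these depths the posterior of the trivial signature converges to the Brownian snake. For inputs of length of order $\sqrt n$ approximating a curve, it converges to that curve run by a random singular clock. For inputs drawn from the prior, the reconstruction error is asymptotic to $\sqrt{\pi(2d-1)n}/(4(d-1))$ (Theorem 14).

## 2 Related work

### 2.1 Signature uniqueness and inversion

Uniqueness of the full signature is known for paths of bounded variation [Hambly and Lyons, 2010], Brownian motion [Le Jan and Qian, 2013] and weakly geometric rough paths [Boedihardjo et al., 2016]. Inversion schemes approximate a regular path from finitely many levels [Lyons and Xu, 2018; Fermanian et al., 2024]. These results do not describe a conditional law.

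For lattice paths, uniqueness at finite depth is a question about the lower central series of the free group. A depth linear in the length suffices [Fox, 1953; Hambly and Lyons, 2010; Malestein and Putman, 2010]. The construction of Elkasapy and Thom [2015] shows that any statement valid for all paths needs polynomial depth. Our result says that such examples carry negligible posterior mass from logarithmic depth on, for the inputs described above.

### 2.2 Random walks on groups

The depth-$r$ signatures of lattice paths form the free nilpotent group of class $r$ [Magnus, 1937]. For fixed $r$ its return probabilities decay polynomially, whereas those of the free group decay exponentially [Kesten, 1959]. Correspondingly, the number of reduced relations of length $m$ has exponential growth rate $2d-1$ as $m\to\infty$, while the critical rate in the cogrowth formula is $\sqrt{2d-1}$ [Grigorchuk, 1980; Cohen, 1982]. Theorem 7 shows that the count stays below the critical rate up to lengths exponential in $r$.

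Random walk bridges on the free group itself are well understood. Their distance from the origin converges to the Brownian excursion [Bougerol and Jeulin, 1999], and their range converges to the continuum random tree; see Chen and Miermont [2017] and the work of Stewart cited there. Passing from trees to snakes is standard [Janson and Marckert, 2005]. The new point in Section 6 is that such limits hold under conditioning on a truncated signature.

Our proof borrows three ideas. The representation of words by flows on a Cayley graph comes from Fox calculus; see Saloff-Coste and Zheng [2015] for its use with random walks. Lemma 11 is a rank bound of the type given by the splitting theorem of Lovitz and Petrov [2023]. Counting closed walks by encoding them is familiar from the trace method for random graphs [Broder and Shamir, 1987; Mohanty et al., 2020].

## 3 Preliminaries

### 3.1 Signature of a lattice path

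Throughout, $d\ge2$ and $q=2d-1$. A word $w$ in the letters $a_1^{\pm1},\dots,a_d^{\pm1}$ is identified with the lattice path that starts at $0$ and takes the corresponding steps $\pm e_i$. We write $|w|$ for its length, $w_{[j]}$ for its prefix of length $j$, and $w(t)\in\mathbb R^d$ for its position at time $t\in[0,|w|]$.

Cancelling adjacent inverse letters gives the reduced word $\overline w$, an element of the free group $F$. Two lattice paths are tree-like equivalent when they have the same reduced word. The empty word is $\varnothing$.

**Definition 1 (Signature).** The signature of $w=a_{i_1}^{\epsilon_1}\cdots a_{i_m}^{\epsilon_m}$ is the tensor series
$$S(w)=\exp(\epsilon_1e_{i_1})\cdots\exp(\epsilon_me_{i_m}).$$
Its truncation $S^{\le k}(w)$ lies in $\mathcal T_k=\bigoplus_{j=0}^k(\mathbb R^d)^{\otimes j}$.

By Chen's identity this is the usual signature of the path. The map $S$ is a homomorphism on $F$, and we extend it linearly to the group algebra $\mathbb RF$. By the shuffle identity, a product of $p$ linear forms in $S^{\le k}(w)$ is a linear form in $S^{\le pk}(w)$.

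Let $\Gamma_k$ be the Cayley graph of $S^{\le k}(F)$. It has an $i$-edge with tail $g$ and head $g\exp(e_i)$ for every vertex $g$ and every $i$. Its vertices are vectors in $\mathcal T_k$, so we can take their linear span. A word traces a walk in $\Gamma_k$ from the identity, and reduced words trace non-backtracking walks. The *flow* of a word on an edge is its number of forward crossings minus its number of backward crossings.

The Fox derivative $\partial_iw\in\mathbb RF$ is defined using the Cayley tree of $F$: its coefficient at $u$ is the flow of $w$ on the edge from $u$ to $ua_i$. Extend $\partial_i$ linearly. For $f\in\mathbb RF$ and $j\ge1$,
$$S^{\le j}(f)=0\quad\Longrightarrow\quad f=\sum_i(\partial_if)(a_i-1)\quad\text{and}\quad S^{\le j-1}(\partial_if)=0\text{ for all }i.\tag{1}$$
Indeed, the coefficients of $f$ sum to zero, so the first identity follows by telescoping. Every monomial of $S(\partial_if)(\exp(e_i)-1)$ ends in $e_i$, so these $d$ series vanish separately up to level $j$. Their lowest-order terms give the second assertion.

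**Lemma 2 (Local independence; Fox, 1953).** For $h\ge0$, the tensors $S^{\le2h}(u)$, with $u$ reduced and $|u|\le h$, are linearly independent. Consequently, for even $k$, no nonempty reduced word of length at most $k$ has trivial depth-$k$ signature. A non-backtracking walk in $\Gamma_k$ of length at most $k/2$ is therefore determined by its endpoints.

*Proof.* See Appendix A.1. ∎

### 3.2 Independence depth

**Definition 3 (Independence depth).** For a reduced word $x$, let $\kappa(x)$ be the least $k\ge1$ such that the tensors $S^{\le k}(x_{[j]})$, $0\le j\le|x|$, are linearly independent.

This number is finite by Lemma 2 and can be found by rank computations. Clearly $\kappa(\varnothing)=1$. If $k\ge\kappa(x)$, then $x$ traces a simple path in $\Gamma_k$.

**Lemma 4 (Few dependent continuations).** Let $k\ge2h$, let $g$ be a vertex of $\Gamma_k$, and let $V\subseteq\mathcal T_k$ be a subspace. At most $\dim V$ reduced words $u$ with $|u|\le h$ satisfy
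$$gS^{\le k}(u)\in V+\operatorname{span}\{gS^{\le k}(u'):u'\text{ a proper prefix of }u\}.$$

*Proof.* Each such $u$ gives a vector $g\bigl(S^{\le k}(u)-\sum_{u'}c_{u'}S^{\le k}(u')\bigr)$ in $V$. Multiplication by $g$ is invertible, and the system is triangular when words are ordered by length. By Lemma 2, these vectors are linearly independent. ∎

**Proposition 5 (Generic inputs).** Let $x$ be a random reduced word of length $\ell$. Suppose that, given the preceding letters, each letter takes any given value with probability at most $\theta<1$. Then, for every integer $h\ge1$,
$$\mathbb P(\kappa(x)>2h)\le\ell^2\theta^h .$$

*Proof.* If $\kappa(x)>2h$, some $S^{\le2h}(x_{[j]})$ lies in the span of its predecessors, and $j>h$ by Lemma 2. Fix $j$ and condition on $x_{[j-h]}$. Apply Lemma 4 with $V$ the span of the prefix signatures up to time $j-h$. It leaves at most $\ell$ possibilities for the next $h$ letters, each of probability at most $\theta^h$. Now sum over $j$. ∎

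## 4 The signature-conditioned random walk

### 4.1 Problem formulation

The prior $\mathbb P$ is the uniform law on words $X$ of length $n\ge2$, that is, the simple random walk. An *input* is a reduced word $x$ with $|x|\le n$ and $|x|\equiv n\pmod2$. Define
$$Q_r(\cdot\mid x)=\mathbb P\bigl(\,\cdot\mid S^{\le r}(X)=S^{\le r}(x)\bigr),\qquad Q_\infty(\cdot\mid x)=\mathbb P\bigl(\,\cdot\mid\overline X=x\bigr).$$
The second law is the posterior given the full signature. Both are unchanged if the prior is given a drift by exponential tilting, since the endpoint $X(n)$ is part of the conditioning.

Let $N_n(\ell)$ be the number of words of length $n$ that reduce to a given word of length $\ell$. Once $x$ is known, $Q_\infty$ can be sampled directly. If the first $j$ letters reduce to $u$, the next letter is $a$ with probability proportional to $N_{n-j-1}(|\overline{x^{-1}ua}|)$.

### 4.2 The posterior at logarithmic depth

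**Theorem 6 (Probabilistic uniqueness).** There are absolute constants $C,c>0$ with the following property. Let $d\ge2$ and $n\ge2$, let $x$ be an input, and suppose that
$$r\ge C\bigl(\kappa(x)+\log_qn\bigr).\tag{2}$$
Then
$$1\le\frac{\mathbb P\bigl(S^{\le r}(X)=S^{\le r}(x)\bigr)}{\mathbb P(\overline X=x)}\le1+q^{-cr},$$
and
$$\|Q_r(\cdot\mid x)-Q_\infty(\cdot\mid x)\|_{\mathrm{TV}}\le q^{-cr}\le n^{-3}.$$

Call a reduced word $y\ne x$ a *competitor* if $|y|\le n$ and $S^{\le r}(y)=S^{\le r}(x)$. The main work is the following deterministic estimate, which uses the same constants.

**Theorem 7 (Counting competitors).** Under (2),
$$\sum_{y\text{ a competitor}}q^{-(|y|-|x|)/2}\le q^{-2cr}.\tag{3}$$
In particular, every competitor is longer than $x$.

*Proof.* See Section 5. ∎

The exponent $1/2$ is exactly the one that the posterior requires, as the next lemma shows. There is also no slack in the count. If $x=\varnothing$, conjugating a single competitor already gives a number of competitors of length $m$ that grows like $q^{m/2}$. The proof therefore cannot afford to lose a factor $e^{\varepsilon m}$.

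**Lemma 8 (Size of a tree-like class).** Let $\beta=2d/q$ and $b(N,a)=\frac aN\binom N{(N+a)/2}$. For $n\ge1$ and $0\le\ell\le m\le n$, all of the same parity,
$$N_n(\ell)=q^{(n-\ell)/2}\sum_{z=0}^{(n-\ell)/2}\beta^z\,b(n-z,\ell+z),\qquad\frac{N_n(m)}{N_n(\ell)}\le3n\,q^{-(m-\ell)/2}.\tag{4}$$

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 6.* Increase $C$ so that $cC\ge3$. Then $3n\le n^3\le q^{cr}$. The ratio in the theorem equals $1+\sum_yN_n(|y|)/N_n(|x|)$, summed over competitors. By (3) and (4), it is at most $1+3nq^{-2cr}\le1+q^{-cr}$. Since $Q_\infty$ is $Q_r$ conditioned on $\overline X=x$, their distance is $Q_r(\overline X\ne x\mid x)\le q^{-cr}$. ∎

**Corollary 9 (Kesten's law in free nilpotent groups).** Let $p_n^{(r)}$ and $p_n^{(\infty)}$ be the return probabilities of simple random walk on the free nilpotent group of rank $d$ and class $r$, and on the free group of rank $d$. For every even $n$ with $2\le n\le q^{r/C-1}$,
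$$p_n^{(\infty)}\le p_n^{(r)}\le(1+q^{-cr})\,p_n^{(\infty)}.$$

*Proof.* Take $x=\varnothing$ in Theorem 6. ∎

### 4.3 Optimality

**Proposition 10 (Logarithmic depth is necessary).** Fix $d\ge2$ and $\varepsilon>0$. If $n\to\infty$ through even integers and $r\le(1-\varepsilon)\log_dn$, then $Q_r(\overline X=\varnothing\mid\varnothing)$ tends to zero exponentially in $n$.

*Proof.* For a word of length at most $n$, each level-$j$ coordinate lies in $\frac1{j!}\mathbb Z$ and has modulus at most $n^j/j!$. Hence $S^{\le r}(X_{[n/2]})$ takes at most $(2n^r+1)^{2d^r}=e^{o(n)}$ values. By symmetry of the walk and Cauchy–Schwarz,
$$p_n^{(r)}=\sum_g\mathbb P\bigl(S^{\le r}(X_{[n/2]})=g\bigr)^2\ge e^{-o(n)}.$$
On the other hand, $p_n^{(\infty)}\le(\sqrt q/d)^n$ [Kesten, 1959], and $\sqrt q<d$. ∎

Some condition on the input is also necessary. Let $n$ be large and even, and put $r=\lfloor n^{0.68}\rfloor$. By Elkasapy and Thom [2015, Theorem 2.2], there is a nonempty reduced $x$ with $|x|\le r^{1.45}\le n$ and trivial depth-$r$ signature. Then $Q_r(\cdot\mid x)=Q_r(\cdot\mid\varnothing)$. By Theorem 6, this law gives almost no mass to the tree-like class of $x$.

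## 5 Counting paths with a given truncated signature

We draw $x$ and a competitor $y$ in $\Gamma_k$, where $k$ is a small multiple of $r$, and give a short description of $y$. Off $x$, an edge with zero flow is crossed at least twice but needs to be described only once. This accounts for the exponent $1/2$. The edges where the flows of $x$ and $y$ differ have low rank, so Lemma 4 makes them almost free. Branching needs extra information, but it also creates cycles, and the last edges of a cycle are determined by their endpoints. We show that this saving exceeds the cost.

### 5.1 Unbalanced edges have low rank

We use the Rado–Horn theorem [Horn, 1955; Rado, 1962]: a finite family of vectors can be partitioned into $\tau$ linearly independent subfamilies if and only if every subfamily $B$ satisfies $|B|\le\tau\operatorname{rk}B$.

**Lemma 11 (Rank bound).** Let $\tau,k\ge1$ be integers, and let $u,v$ be words with the same signature up to depth $2\tau k+1$. Let $A$ be the set of edges of $\Gamma_k$ on which their flows differ, and let $A_i$ be the set of tails of the $i$-edges in $A$. Then $\operatorname{rk}A_i\le|A_i|/\tau$ for every $i$. Consequently:

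(a) the endpoints of the edges of $A$ span a space of dimension at most $2|A|/\tau$;

(b) if $\kappa(x)\le k$, at most $|A|/\tau$ edges of $A$ lie on the path traced by $x$.

*Proof.* By (1), $S^{\le2\tau k}(\partial_i(u-v))=0$. The shuffle identity then gives, for all linear forms $\lambda_1,\dots,\lambda_{2\tau}$ on $\mathcal T_k$,
$$\sum_{g\in A_i}\phi(g)\,\lambda_1(g)\cdots\lambda_{2\tau}(g)=0,\tag{5}$$
where $\phi(g)\ne0$ is the difference of the flows on the $i$-edge with tail $g$.

Suppose that $|A_i|<\tau\operatorname{rk}A_i$. Choose $Z\subseteq A_i$ to maximize $|Z|-\tau\operatorname{rk}Z$. Comparison with the empty set shows that $Z\ne A_i$. By maximality, every $B\subseteq A_i\setminus Z$ satisfies
$$|B|\le\tau\bigl(\operatorname{rk}(Z\cup B)-\operatorname{rk}Z\bigr).$$
By Rado–Horn, $A_i\setminus Z$ is a union of sets $B_1,\dots,B_\tau$, each independent modulo $\operatorname{span}Z$. Fix $g\in A_i\setminus Z$, and note that $g\notin\operatorname{span}Z$.

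For each $j$ there is a linear form that is nonzero at $g$, vanishes on $Z$, and vanishes on all but at most one element of $B_j$. This is clear if $g\notin\operatorname{span}(Z\cup B_j)$. Otherwise, expand $g$ in $B_j$ modulo $\operatorname{span}Z$ and take a nonzero coordinate.

If there is an exceptional element and it differs from $g$, choose a second form that vanishes there but not at $g$. This is possible because distinct vertices have constant term $1$ and so are not proportional. In the other cases, take the constant term as the second form.

The product of these $2\tau$ forms vanishes on $A_i\setminus\{g\}$ but not at $g$. This contradicts (5).

For (a), the heads of the $i$-edges are the images of their tails under a linear map. For (b), the tails of distinct $i$-edges of $x$ are distinct vertices of $x$, and hence are linearly independent. ∎

**Lemma 12 (No shortcuts).** Let $h\ge\kappa(x)$ and $k=8h$. Every non-backtracking walk in $\Gamma_k$ of length at most $2h$ with both ends on $x$ runs along $x$.

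*Proof.* Such a walk is a reduced word $u$ with $S^{\le k}(x_{[i]}u)=S^{\le k}(x_{[j]})$ for some $i,j$. Put $m=|i-j|$. Since $k\ge4\kappa(x)+1$, Lemma 11 applies to $x_{[i]}u$ and $x_{[j]}$ in $\Gamma_{\kappa(x)}$, with $\tau=2$.

The resulting set $A$ has at most $m+|u|$ edges, and at least $m-|u|$ of them lie on $x$. Part (b) gives $m-|u|\le(m+|u|)/2$, that is, $m\le3|u|$. Thus $x_{[j]}^{-1}x_{[i]}u$ has reduced length at most $4|u|\le k$ and trivial depth-$k$ signature. By Lemma 2, it is trivial in $F$. ∎

### 5.2 A tree inside the union of two paths

For the rest of this section, assume (2) and put
$$\ell=|x|,\qquad\tau=22,\qquad h=\lfloor(r-1)/352\rfloor,\qquad k=8h.$$
Then $2\tau k+1\le r$. For large $C$ we also have $h\ge r/400\ge\kappa(x)$.

Fix a competitor $y$. Its existence implies $k<2n$, by Lemma 2. Let $H\subseteq\Gamma_k$ be the union of the traces of $x$ and $y$. We identify subgraphs with their edge sets, so $|H|$ counts edges.

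The graph $H$ is connected, has at most $2n+1$ vertices, and has no cycle of length at most $8h$. Every vertex off $x$ has degree at least two, because $y$ does not backtrack and has its ends on $x$. Moreover $H\ne x$, because $x$ is a simple path and $y\ne x$.

A *node* is a vertex of degree at least three in $H$, or a vertex of $x$ that meets an edge off $x$. The edges off $x$ split into *arcs*: paths between nodes, possibly closed, with no node in their interior. Let $U$ be the set of edges that lie on a walk in $H$ of length at most $4h$ starting at a node.

**Lemma 13 (Covering tree).** There is a tree $T$ with $x\subseteq T\subseteq H$ such that, with $\Delta=|H\setminus T|$:

(a) $T$ has at most $\Delta/h$ leaves off $x$;

(b) every edge of $H\setminus T$ lies on a non-backtracking walk in $H$ of length at most $3h$ that meets a node and has both ends in $T$;

(c) $h\le40\Delta$ and $|U|\le520\Delta$.

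*Proof.* **Cutting the cycles.** Start with $x$ and all the nodes. As in Kruskal's algorithm, examine the arcs in order of increasing length, and accept an arc unless it closes a cycle. From each rejected arc $\alpha$, delete the last $\min(|\alpha|,h)$ edges and the vertices between them. What remains of $H$ is a tree $T_0\supseteq x$. Let
$$W=\sum_{\text{arcs }\alpha}\min(|\alpha|,h).$$
We claim that
$$|H\setminus T_0|\ge W/5.\tag{6}$$

For an integer $0\le s<h$, let $H_s$ consist of $x$, the nodes, and the arcs of length at most $s$. Let $v_s$ be its number of components, and let $\nu_s$ be the number of longer arcs. Exactly $v_s-1$ of the longer arcs are accepted, so $\rho_s=\nu_s-v_s+1$ are rejected.

Consider a component of $H_s$ that does not contain $x$. All its nodes have degree at least three in $H$. If it is a tree with $j$ nodes, then at least $3j-2(j-1)\ge3$ ends of longer arcs are attached to it. Otherwise it contains a cycle, so its arcs contribute more than $8h$ to $W$. There are at most $W/(8h)$ components of this second kind. Therefore
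$$2\nu_s\ge3\Bigl(v_s-1-\frac W{8h}\Bigr),\qquad\text{and hence}\qquad3\rho_s\ge\nu_s-\frac{3W}{8h}.$$
Since $\sum_s\nu_s=W$ and $\sum_s\rho_s=|H\setminus T_0|$, summing over $s$ gives $|H\setminus T_0|\ge5W/24$. This proves (6).

**Pruning.** Orient $T_0$ away from $x$. Let $T$ be the subtree formed by $x$ and the vertices that have a descendant at distance $h$. Below each leaf of $T$ off $x$ there is a path of $h$ edges in $T_0\setminus T$. These paths are disjoint, which proves (a).

From any vertex of $T_0$, moving towards $x$ reaches $T$ within $h$ steps. Extend both ends of each deleted segment in this way. The result is a walk of the kind described in (b).

These walks cover $H\setminus T$. Indeed, below any edge of $T_0\setminus T$ there is a leaf of $T_0$ off $x$. This leaf has degree at least two in $H$, so it is an end of a deleted segment. The extension of that segment passes through the given edge. This proves (b).

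**Edges near nodes.** Each edge of $U\setminus x$ is among the first or last $4h$ edges of its arc. By (6),
$$|U\setminus x|\le8W\le40\Delta.$$
Let $Y$ be a maximal set of nodes on $x$ whose mutual distances along $x$ exceed $2h$. It is nonempty because $H\ne x$. Every edge of $U\cap x$ is within $6h$ steps of $Y$ along $x$, so $|U\cap x|\le12h|Y|$.

From each vertex of $Y$, take an edge off $x$ and continue in $H$ without backtracking, for $h$ steps in all. By Lemma 12 the walk does not return to $x$, so it can always be continued. It is simple because $H$ has no short cycle. Two such walks cannot meet, since they would join two vertices of $Y$ in at most $2h$ steps, contrary to Lemma 12.

All these edges lie in $U\setminus x$. Hence $h\le h|Y|\le40\Delta$, and $|U|\le13\cdot40\Delta$. ∎

### 5.3 Proof of Theorem 7

**The length of a competitor.** Let $m=|y|$, and let $A\subseteq H$ be the set of edges on which the flows of $x$ and $y$ differ. Let $\mu(e)$ be the number of times that $y$ crosses $e$. An edge of $H$ outside $x\cup A$ is crossed with zero net flow, hence at least twice. An edge in exactly one of $x$ and $A$ is crossed at least once. Thus
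$$\mu(e)\ge2-\mathbf 1_{e\in x}-\mathbf 1_{e\in A}\qquad(e\in H).$$
Let $\Xi\ge0$ be the total slack in these inequalities. Summing over $H$ and over $U$ gives
$$\frac{m-\ell}2=|H|-\ell-\frac{|A|}2+\frac\Xi2,\qquad\sum_{e\in U}\mu(e)\le2|U|+\Xi.\tag{7}$$
Put $M=\Delta+|A|+\Xi$. By Lemma 13(c), $M\ge h/40$.

We now encode $y$ for a decoder who knows $x$, $m$, $n$ and $r$. The code consists of *symbols*, each taking $q$ values, and *pointers*, each taking at most $(3n)^3$ values.

**Encoding the tree.** Let $p\le\Delta/h$ be the number of leaves of $T$ off $x$. Write $T\setminus x$ as a union of $p$ edge-disjoint paths directed away from $x$, each starting on $x$ or on an earlier path. Record the starting vertex and the length of each path by pointers. Cut each path into blocks of $h$ edges, the last possibly shorter.

Reveal the vertices of $x$ first, and then the vertices of these paths in order. Each edge of $T\setminus x$ reveals one new vertex. Call the edge *cheap* if it belongs to $A$ and its new vertex lies in the span of the vertices revealed earlier. The new vertices of the remaining edges of $A\cap(T\setminus x)$ are linearly independent. By Lemma 11(a), there are at most $2|A|/\tau$ such edges.

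Suppose that a block contains a cheap edge. Apply Lemma 4 with $V$ the span of the vertices revealed before the block. The part of the block up to and including its last cheap edge belongs to a list of at most $2n+1$ words, and the decoder can compute this list. Record the index of the block and the entry of the list by two pointers.

Record every other edge of $T\setminus x$ by one symbol, which suffices because the paths do not backtrack. The first edge of a path has up to $2d\le2q$ possibilities, and we allow it an additional pointer. No cheap edge uses a symbol, so the number $L$ of symbols satisfies
$$L\le|T\setminus(x\cup A)|+2|A|/\tau.\tag{8}$$

A full block that meets a node lies in $U$. Along a full block that meets no node, all vertices have degree two. The difference of the flows of $x$ and $y$ is divergence-free, so such a block lies entirely in $A$ if it has one edge in $A$. The number of blocks containing a cheap edge is therefore at most
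$$p+(|U|+|A|)/h.\tag{9}$$

**Encoding the walk.** The decoder now knows $T$. Let $\widehat T$ be the set of vertices on non-backtracking walks in $\Gamma_k$ of length at most $3h$ with both ends in $T$, including walks of length zero. By Lemma 13(b), $\widehat T$ contains every vertex of $H$. By Lemma 2, it has at most $(2n+1)^2(3h+1)\le(3n)^3$ elements.

Cut $y$ into consecutive blocks of $h$ steps, the last possibly shorter. Mark the last block, and every block that meets a node or uses an edge outside $T$. For each marked block, record its index and its final vertex in $\widehat T$ by two pointers. Given the earlier blocks, this determines the block, by Lemma 2.

An unmarked block needs no information. It stays in $T$ and visits only vertices of degree at most two in $H$. Each of its steps therefore follows the unique edge of $T$ other than the one by which $y$ arrived. This also covers the first step of $y$, since the starting vertex has degree one unless it is a node.

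Every marked block lies in $U$, by Lemma 13(b) and the definition of $U$. By (7), the number of marked blocks is at most
$$1+(2|U|+\Xi)/h.\tag{10}$$

**The size of the code.** Three more pointers record the numbers of paths, of blocks with a cheap edge, and of marked blocks. By (9), (10) and Lemma 13, the code has at most $C_0M/h$ pointers, where $C_0$ is absolute.

The complement of $T\setminus(x\cup A)$ in $H\setminus x$ contains both $H\setminus T$ and $A\setminus x$. By Lemma 11(b), its size is at least
$$\max\{\Delta,(1-1/\tau)|A|\}\ge\tfrac14\Delta+\tfrac34(1-1/\tau)|A|.$$
With $\tau=22$, (8) and (7) now give
$$L\le|H|-\ell-\frac\Delta4-\frac{5|A|}8=\frac{m-\ell}2-\frac\Delta4-\frac{|A|}8-\frac\Xi2\le\frac{m-\ell}2-\frac M8.$$

Pad the symbols and the pointers to their maximal numbers. The code determines $y$, so the number of competitors with given $m$ and $M$ is at most
$$q^{(m-\ell)/2-M/8}\,(3n)^{3C_0M/h}.$$
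We have $3n\le n^3$ and $h\ge(C/400)\log_qn$. For large $C$, the second factor is therefore at most $q^{M/16}$. Summing over $0\le m\le n$ and $M\ge h/40$, the left side of (3) is at most
$$(n+1)\,\frac{q^{-h/640}}{1-3^{-1/16}}.$$
Finally, $h\ge r/400$ and $r\ge C(1+\log_qn)$. This bound is thus at most $q^{-2cr}$ for a small absolute $c$ and a large absolute $C$. ∎

## 6 Scaling limits and reconstruction error

For independent samples $X,\widetilde X$ from $Q_r(\cdot\mid x)$, put
$$\mathcal E_r(x)=\mathbb E\int_0^1|X(nt)-\widetilde X(nt)|^2\,dt.$$
Let $\mathcal E_r$ be the average of $\mathcal E_r(x)$ when $x$ is the reduction of a sample from the prior. This is the posterior-sampling reconstruction error of Kang, Lee and Han [2026], for our prior and the statistic $S^{\le r}$.

Let $\mathbf e$ be the normalized Brownian excursion. The head $\mathbf Z$ of the $d$-dimensional Brownian snake is the continuous process whose coordinates, given $\mathbf e$, are independent centered Gaussian processes with covariance $\min_{[s,t]}\mathbf e$ at times $s\le t$.

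**Theorem 14 (Three regimes).** Fix $d\ge2$, let $n\to\infty$, and allow $r$ to depend on $n$. Convergence of processes is in distribution in $C([0,1],\mathbb R^d)$.

(a) *Trivial signature.* Let $n$ be even and $r\ge C(1+\log_qn)$. Under $Q_r(\cdot\mid\varnothing)$,
$$\bigl(n^{-1/4}X(nt)\bigr)_{t}\Longrightarrow\frac{\mathbf Z}{\sqrt{d-1}},\qquad\text{and}\qquad\mathcal E_r(\varnothing)\sim\frac d{d-1}\sqrt{\frac{\pi n}2}.$$

(b) *Macroscopic curves.* Let $x_n$ be inputs satisfying (2). Suppose that $|x_n|/\sqrt n\to\lambda\in(0,\infty)$, and that $n^{-1/2}x_n(u|x_n|)\to\gamma(u)$ uniformly in $u\in[0,1]$. Under $Q_r(\cdot\mid x_n)$,
$$\bigl(n^{-1/2}X(nt)\bigr)_t\Longrightarrow\Bigl(\gamma\bigl(\lambda^{-1}\min_{[t,1]}R\bigr)\Bigr)_t,$$
where $R$ is the three-dimensional Bessel bridge from $0$ to $\lambda$.

(c) *Inputs from the prior.* If $r\ge12C\log_qn$, then
$$\mathcal E_r\sim\frac{\sqrt{\pi(2d-1)\,n}}{4(d-1)}.$$

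*Proof.* See Appendix A.3. ∎

On the diffusive scale $\sqrt n$ of the prior, two posterior samples agree asymptotically in (a) and (c). In (b), they follow the same curve with independent clocks, each locally constant at almost every time. Increasing the depth does not remove this uncertainty.

## 7 Conclusion

For the simple random walk prior, we identified the posterior given an unaugmented signature of logarithmic depth, for the trivial input and for all inputs of logarithmic independence depth. The only ambiguity that retains posterior mass is the tree-like ambiguity of the full signature. This yields scaling limits and exact reconstruction errors for a non-Gaussian prior under conditioning on the signature itself.

The result is asymptotic, and our constant $C$ is large. The sharp constant between Proposition 10 and Theorem 6 remains open. Inputs containing long axis-parallel segments have large independence depth, so they are not covered at logarithmic depth. We have not treated the Brownian prior or the cost of computing the reduced word from its signature.

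## References

- H. Boedihardjo, X. Geng, T. Lyons and D. Yang. The signature of a rough path: uniqueness. *Adv. Math.* 293, 2016.
- P. Bougerol and T. Jeulin. Brownian bridge on hyperbolic spaces and on homogeneous trees. *Probab. Theory Related Fields* 115, 1999.
- A. Broder and E. Shamir. On the second eigenvalue of random regular graphs. *FOCS*, 1987.
- F. Caravenna and L. Chaumont. An invariance principle for random walk bridges conditioned to stay positive. *Electron. J. Probab.* 18, 2013. arXiv:1204.6148.
- X. Chen and G. Miermont. Long Brownian bridges in hyperbolic spaces converge to Brownian trees. *Electron. J. Probab.* 22, 2017. arXiv:1609.01907.
- J. M. Cohen. Cogrowth and amenability of discrete groups. *J. Funct. Anal.* 48, 1982.
- A. Elkasapy and A. Thom. On the length of the shortest non-trivial element in the derived and the lower central series. *J. Group Theory* 18, 2015. arXiv:1311.0138.
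- A. Fermanian, J. Chang, T. Lyons and G. Biau. The insertion method to invert the signature of a path. In *Recent Advances in Econometrics and Statistics*, Springer, 2024.
- R. H. Fox. Free differential calculus I. *Ann. of Math.* 57, 1953.
- R. I. Grigorchuk. Symmetrical random walks on discrete groups. In *Multicomponent Random Systems*, Dekker, 1980.
- B. Hambly and T. Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. of Math.* 171, 2010.
- A. Horn. A characterization of unions of linearly independent sets. *J. London Math. Soc.* 30, 1955.
- S. Janson and J.-F. Marckert. Convergence of discrete snakes. *J. Theoret. Probab.* 18, 2005.
- J. Kang, K. Lee and B. Han. Probabilistic signature inversion: learning conditional distributions from truncated signatures. arXiv:2606.15332, 2026.
- H. Kesten. Symmetric random walks on groups. *Trans. Amer. Math. Soc.* 92, 1959.
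- Y. Le Jan and Z. Qian. Stratonovich's signatures of Brownian motion determine Brownian sample paths. *Probab. Theory Related Fields* 157, 2013.
- B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 11, 2023.
- T. Lyons and W. Xu. Inverting the signature of a path. *J. Eur. Math. Soc.* 20, 2018.
- W. Magnus. Über Beziehungen zwischen höheren Kommutatoren. *J. Reine Angew. Math.* 177, 1937.
- J. Malestein and A. Putman. On the self-intersections of curves deep in the lower central series of a surface group. *Geom. Dedicata* 149, 2010.
- S. Mohanty, R. O'Donnell and P. Paredes. Explicit near-Ramanujan graphs of every degree. *STOC*, 2020.
- R. Rado. A combinatorial theorem on vector spaces. *J. London Math. Soc.* 37, 1962.
- L. Saloff-Coste and T. Zheng. Random walks on free solvable groups. *Math. Z.* 279, 2015. arXiv:1307.5332.

## A Proofs of auxiliary results

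### A.1 Proof of Lemma 2

We use induction on $h$. The case $h=0$ is clear. Let $h\ge1$, and let $f\in\mathbb RF$ be supported on words of length at most $h$, with $S^{\le2h}(f)=0$.

The element $\partial_if$ is supported on words of length at most $h$, and those of length exactly $h$ end in $a_i^{-1}$. Consider the geodesics in the Cayley tree from the identity to this support. Each of their edges that reaches distance $h$ is an $i$-edge directed towards the identity. Hence $\partial_j\partial_if$ for $j\ne i$, and also $(\partial_i\partial_if)a_i$, are supported on words of length at most $h-1$.

By two applications of (1), these elements have zero signature up to depth $2h-2$. They vanish by induction. The first identity in (1) then gives $\partial_if=0$ for all $i$, and so $f=0$.

Finally, a nonempty reduced word of length at most $2h$ has the form $uv^{-1}$, with $u\ne v$ reduced and of length at most $h$. This gives the remaining statements. ∎

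### A.2 Proof of Lemma 8

For a word $X$, let $D_j=|\overline{X_{[j]}}|$. Fix a nonnegative $\pm1$ path $D$ from $0$ to $\ell$ with $z$ returns to zero. We count the words with this profile that reduce to a given word of length $\ell$.

The letters at down-steps are forced, as are the $\ell$ letters that are never cancelled. Each of the other $(n-\ell)/2$ up-steps has $q$ choices, except for the $z$ among them that start at zero, which have $2d$. The count is therefore $q^{(n-\ell)/2}\beta^z$.

Deleting the $z$ down-steps into zero turns $D$ into a path of length $n-z$ from $0$ to $\ell+z$ that is positive after time zero. This is a bijection: its inverse inserts a down-step after the last visit to each of the levels $1,\dots,z$. By the ballot theorem there are $b(n-z,\ell+z)$ such paths. This proves the formula in (4).

For the inequality, compare the two sums term by term. If $\ell+z\ge1$, then $b(n-z,m+z)\le n\,b(n-z,\ell+z)$, because binomial coefficients decrease away from the center. If $\ell=z=0$, then
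$$b(n,m)\le\binom n{n/2}=2(n-1)\,b(n-1,1).$$
Adding these bounds gives the factor $3n$. ∎

### A.3 Proof of Theorem 14

Constants denoted by $K$, and those implicit in $O(\cdot)$, may depend on $d$.

**Reduction to the full signature.** The loss is at most $4n^2$, so Theorem 6 lets us replace $Q_r$ by $Q_\infty$ in (a) and (b). In (c), the reduced word is uniform given its length. Proposition 5 with $\theta=1/q$ gives $\kappa(\overline X)\le2\lceil5\log_qn\rceil$ outside an event of probability at most $n^{-3}$. The same replacement is therefore valid for large $n$.

**Non-backtracking sums.** Let $(\xi_j)$ be the Markov chain on $\{\pm e_1,\dots,\pm e_d\}$ in which $\xi_{j+1}$ is uniform among the $q$ values other than $-\xi_j$. It is irreducible and aperiodic, with uniform stationary law, and $\mathbb E[\xi_{j+1}\mid\xi_j]=\xi_j/q$. Thus
$$\Sigma_a:=\sum_{j=1}^a\xi_j=\frac q{q-1}\sum_{j=2}^a\Bigl(\xi_j-\frac{\xi_{j-1}}q\Bigr)+O(1),$$
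where the summands on the right are bounded martingale differences with stationary covariance $(1-q^{-2})I/d$. For every initial law, it follows that
$$a^{-1/2}\Sigma_a\Longrightarrow\mathcal N\Bigl(0,\frac I{d-1}\Bigr),\qquad\mathbb E|\Sigma_a|^2=\frac{da}{d-1}+O(1),\qquad\mathbb P(|\Sigma_a|>s)\le Ke^{-s^2/(Ka)}.\tag{11}$$

Put $J_j=\min_{j\le i\le n}D_i$. By the count in Appendix A.2, given $D$ and $x$, the letters at up-steps that are later cancelled are chosen successively and uniformly among the allowed values. Hence $\overline{X_{[j]}}$ consists of $x_{[J_j]}$ followed by $D_j-J_j$ steps of this chain.

**The distance process.** For $\ell+z\ge1$, the ratio of consecutive terms of the sum in (4) is
$$\beta\,\frac{\ell+z+1}{\ell+z}\cdot\frac{(n-\ell)/2-z}{n-z-1}\le\frac23\cdot\frac{\ell+z+1}{\ell+z}.$$
So the number $z$ of returns to zero is tight under $Q_\infty$, uniformly in $n$ and $\ell$. Given $z$, the path $D$ differs by shifts of at most $z$ in time and height from a uniform positive path of length $n-z$ ending at $\ell+z$.

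We use the following invariance principle. A simple random walk bridge of length $N$ from $0$ to $a_N$, conditioned to stay positive and rescaled diffusively, converges to the three-dimensional Bessel bridge from $0$ to $\lambda$ whenever $a_N/\sqrt N\to\lambda\ge0$. For $\lambda=0$ the limit is $\mathbf e$. See Caravenna and Chaumont [2013, Theorem 2.4, and the remark on periodicity after Hypothesis 2.2]. It follows that $D_{nt}/\sqrt n$ converges to $\mathbf e$ in case (a) and to $R$ in case (b).

**Part (a).** Fix finitely many times and condition on $D$. In the tree with contour $D$, these times and the root span a subtree with boundedly many branches. The branch lengths are differences between values of $D$ at these times and minima of $D$ between them. The displacement along a branch is a non-backtracking sum, and it depends on earlier branches only through its initial law. By (11), the rescaled displacements are asymptotically independent Gaussians. This gives convergence of the finite-dimensional distributions.

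For tightness, (4) and the Gaussian bound for binomial coefficients give
$$N_j(a)\le K(a+1)\,q^{(j-a)/2}\,2^jj^{-3/2}e^{-a^2/(Kj)},\qquad N_n(0)\ge K^{-1}q^{n/2}\,2^nn^{-3/2}.$$
Therefore, for $1\le j\le n/2$,
$$Q_\infty(D_j=a\mid\varnothing)\le\frac{2q^aN_j(a)N_{n-j}(a)}{N_n(0)}\le K(a+1)^2j^{-3/2}e^{-a^2/(Kj)}.$$
Thus $\mathbb ED_j^4\le Kj^2$, and by time reversal this holds for all $j\le n$. By (11), $\mathbb E|X(j)|^8\le Kj^2$. The uniform law on words reducing to $\varnothing$ is invariant under cyclic shifts. Hence $\mathbb E|X(j)-X(i)|^8\le K|j-i|^2$, and Kolmogorov's criterion gives tightness.

By symmetry, $\mathbb EX(j)=0$. The moment bound gives uniform integrability, so
$$\frac{\mathcal E_r(\varnothing)}{\sqrt n}\longrightarrow\frac{2d}{d-1}\int_0^1\mathbb E\,\mathbf e_t\,dt=\frac{2d}{d-1}\sqrt{\frac\pi8}.$$

**Part (b).** The sequence $\max_jD_j/\sqrt n$ is tight. By (11) and a union bound, $\max_j|X(j)-x_n(J_j)|=o(\sqrt n)$ in probability. The map from a function to its future minimum is continuous in the uniform norm. Therefore $J_{nt}/|x_n|$ converges to $\lambda^{-1}\min_{[t,1]}R$ as a process, and the claim follows.

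**Part (c).** Here $X$ and $\widetilde X$ each have the prior law, and they are independent given their common reduced word $x$. Their distance processes $D,\widetilde D$ are independent and identically distributed given $D_n$. Given both processes, $x$ is a uniform reduced word of length $D_n$.

Away from zero, $D$ steps up with probability $q/(2d)$. Its steps there have mean $v=(d-1)/d$ and variance $\sigma^2=q/d^2$. Gambler's ruin gives $\mathbb P(D_j-J_j\ge a)\le q^{-a}$. By (11), $X(j)-x(J_j)$ is therefore bounded in $L^2$, and
$$\mathbb E|x(J_j)-x(\widetilde J_j)|^2=\frac d{d-1}\,\mathbb E|D_j-\widetilde D_j|+O(1).\tag{12}$$

Couple $D$ with a walk having independent steps of mean $v$, using the same step whenever $D$ is away from zero. The two differ by at most twice the number of visits of $D$ to zero, which has a geometric tail. Thus $D_j$ satisfies the central limit theorem, and $\mathbb E(D_j-vj)^2\le Kn$.

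Let $j=\lfloor nt\rfloor$ with $0<t<1$. Outside an event of exponentially small probability, $D_n-D_j$ equals an affine image of a binomial variable independent of $D_j$. Apply the local limit theorem for this variable and Bayes' rule. Given $D_n=vn+(u+o(1))\sqrt n$, the variable $(D_j-vj)/\sqrt n$ converges to $\mathcal N(tu,\sigma^2t(1-t))$. Hence
$$n^{-1/2}(D_j-\widetilde D_j)\Longrightarrow\mathcal N\bigl(0,2\sigma^2t(1-t)\bigr).$$
These variables are bounded in $L^2$, uniformly in $t$. By (12) and dominated convergence,
$$\frac{\mathcal E_r}{\sqrt n}\longrightarrow\frac d{d-1}\int_0^12\sigma\sqrt{\frac{t(1-t)}\pi}\,dt=\frac{\sqrt{\pi q}}{4(d-1)}.\qquad∎$$
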